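\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}

\begin{document}

\title{\LARGE Limits of Lie-Algebraic Bilinearization at a Stable Equilibrium:\\
Counterexamples, Criteria, and Dimension Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
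Koopman eigenfunctions of a stable drift are natural coordinates in which to seek a bilinear form of a control-affine system.
Katayama, Mauroy, and Susuki state that such a form exists, under nonresonance and spectral spread conditions, whenever the vector fields share the equilibrium and generate the same Lie algebra as their Jacobians.
We show that this statement is false and determine how much of it survives.
For $C^r$ systems whose drift has a prescribed Jacobian with negative real eigenvalues, the Lie-algebraic condition suffices if and only if no sum of two eigenvalues equals a sum of three or more and the spectral spread is below $(r+1)/2$.
Among the Lie algebras allowed by the original hypotheses, the statement holds for all systems exactly for the reductive ones.
Additional observables do not repair it.
We construct single-input systems satisfying all the original hypotheses: quadratic ones on $\R^n$ whose continuous bilinear embeddings exist but need dimension at least $2^{n-1}$, and cubic ones on $\R^{4\ell}$ with no finite-dimensional bilinear embedding.
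For the latter, the smallest bilinear model with linear read-out that predicts a given Koopman eigenfunction to small error $\varepsilon$, under inputs bounded by $U\ge1$, has dimension of exact order $(U\log(1/\varepsilon))^\ell$.
\end{abstract}

%%%%%
\section{Introduction}
\label{sec:1}
The Koopman operator describes a nonlinear system through the linear evolution of its observables \cite{book}.
At an exponentially stable, nonresonant equilibrium of a sufficiently smooth system, finitely many observables linearize the dynamics on the whole basin of attraction \cite{sternberg,KR}.
For a control-affine system, the corresponding goal is a bilinear representation whose observables do not involve the input \cite{GP}.

Katayama, Mauroy, and Susuki \cite{KMS} proposed a test for this goal that can be carried out directly on the vector fields.
Suppose that the drift and the control vector fields vanish at the stable equilibrium, and that their Lie algebra is isomorphic to that of their Jacobians.
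Theorem~5 of \cite{KMS} asserts that the spectral conditions that linearize the drift then give a global bilinearization.
However, the system
\begin{equation}
\label{eq:cusp}
\dot x_1=-x_1+ux_2,\qquad \dot x_2=-\tfrac32x_2+ux_1^2
\end{equation}
satisfies all these hypotheses, and not even a local homeomorphism transforms it into its bilinear part.
The reason is a resonance involving a \emph{sum of two} eigenvalues, $2\cdot\frac32=3\cdot1$.
It has no effect on the drift, but it permits a nonlinear control vector field.

Our purpose is to find the range of validity of the test and the cost of a bilinear representation outside that range.
We first give spectral conditions under which the test is valid and prove them necessary when the spectrum is real (Theorem~\ref{thm:spectral}).
We next keep the spectral conditions of \cite{KMS} and prove that, among the Lie algebras that can occur, the test is always valid exactly for the reductive ones (Theorem~\ref{thm:algebraic}).
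Finally, we allow more observables than states.
Under the hypotheses of \cite{KMS}, the least dimension of a continuous bilinear embedding can be exponential in the state dimension (Theorem~\ref{thm:exact}) or infinite.
For a family of the second kind, we determine the optimal dimension of approximate models with linear read-out up to constant factors (Theorem~\ref{thm:approx}).

Section~\ref{sec:2} describes the system in Koopman coordinates, and Section~\ref{sec:3} presents the two criteria.
Section~\ref{sec:4} contains the lower bounds.
Section~\ref{sec:5} returns to \eqref{eq:cusp}, and Section~\ref{sec:6} concludes.
The main proofs are collected in the Appendix.

\subsection{Preliminary}
\subsubsection*{Notations}
For $m\in\mathbb N_{\ge0}^n$ and $\lambda\in\C^n$, we write $|m|=\sum m_i$ and $m\cdot\lambda=\sum m_i\lambda_i$.
The standard basis vectors are $e_1,\ldots,e_n$.
The Koopman generator of a vector field $X$ is $L_Xf=\D f\cdot X$.
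The bracket is $[X,Y]=\D Y\cdot X-\D X\cdot Y$, so that $L_{[X,Y]}=L_XL_Y-L_YL_X$.
A finite-dimensional real Lie algebra is \emph{reductive} if it is the direct sum of its center and a semisimple ideal, or equivalently, if its radical is central \cite[Ch.~I, \S6.4]{bourbaki}.

\subsubsection*{Resonances}
Let $A$ be a Hurwitz matrix with eigenvalues $\lambda_1,\ldots,\lambda_n$, and put
$$
\alpha=\min_i|{\rm Re}\,\lambda_i|,\quad \beta=\max_i|{\rm Re}\,\lambda_i|,\quad \nu=\beta/\alpha .
$$
The number $\nu$ is the \emph{spectral spread}.
\begin{definition}
A \emph{resonance} is a relation $\lambda_i=m\cdot\lambda$ with $|m|\ge2$.
A \emph{pair resonance} is a relation $\lambda_i+\lambda_j=m\cdot\lambda$ with $|m|\ge3$, where $i=j$ is allowed.
In both cases $|m|$ is called the \emph{order}.
\end{definition}
Comparing real parts shows that these orders are at most $\nu$ and $2\nu$, respectively.
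Adding an eigenvalue to both sides of a resonance gives a pair resonance.

%%%%%
\section{Control-Affine Systems in Koopman Coordinates}
\label{sec:2}
We study the system
\begin{equation}
\label{eq:sys}
\dot x=F(x)+\sum_{i=1}^du_iG_i(x),\quad x\in\X\subset\R^n,
\end{equation}
with Jacobians $A=\D F(0)$ and $B_i=\D G_i(0)$.
\begin{assumption}
\label{asm}
The set $\X$ is the closure of a bounded open set containing $0$.
The fields $F,G_1,\ldots,G_d$ are $C^r$ near $\X$, where $r\in\{2,3,\ldots,\infty\}$, and they vanish at $0$.
The matrix $A$ is Hurwitz, and every trajectory of $F$ starting in $\X$ stays in $\X$ and tends to $0$.
\end{assumption}
Let $\fm$ be the matrix Lie algebra generated by $A,B_1,\ldots,B_d$.
The remaining hypotheses of \cite[Theorem~5]{KMS} are the following.
\begin{itemize}
\item[(L)] On ${\rm int}\,\X$, the fields $F,G_1,\ldots,G_d$ generate a Lie algebra $\fg$ of $C^r$ vector fields that is isomorphic to $\fm$.
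\item[(S)] The eigenvalues of $A$ are simple, they have no resonance, and $\nu<r$.
\end{itemize}
Condition (S) is equivalent to the $k$-nonresonant and $k$-spectral spread conditions of \cite{KMS} holding for some $2\le k\le r$.
The map $X\mapsto-\D X(0)$ is a homomorphism of $\fg$ onto $\fm$.
The isomorphism in (L) therefore exists exactly when \emph{every $X\in\fg$ is determined by $\D X(0)$}.

We use the following global form of Sternberg's theorem, applied after cutting off $F$ outside a neighborhood of $\X$.
\begin{proposition}[{\cite[Proposition~2 and Remark~3]{KR}}]
\label{prop:KR}
Under Assumption~\ref{asm}, suppose that $A$ has no resonance and $\nu<r$.
Then there is a $C^r$ diffeomorphism $\psi$ from a neighborhood of $\X$ onto an open subset of $\R^n$ with $\psi(0)=0$, $\D\psi(0)=I$, and $L_F\psi=A\psi$ on $\X$.
\end{proposition}
We call $z=\psi(x)$ the \emph{Koopman coordinates}.
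We say that $\psi$ is a \emph{global bilinearization} if it transforms \eqref{eq:sys}, on all of $\X$, into
\begin{equation}
\label{eq:bil}
\dot z=Az+\sum_{i=1}^du_iB_iz .
\end{equation}
In general, (L) yields a polynomial form instead.
\begin{proposition}
\label{prop:poly}
Under Assumption~\ref{asm} and {\rm(L)}, suppose that $A$ has no resonance and $2\nu<r+1$.
Then, in the Koopman coordinates, each $X\in\fg$ is a polynomial vector field of degree at most $2\nu-1$.
Its homogeneous part of degree $j\ge2$ vanishes unless $A$ has a pair resonance of order $j+1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Our negative results exclude much weaker representations than a global bilinearization.
\begin{definition}
\label{def:emb}
A \emph{bilinear embedding of dimension $N$} is an injective map $\Psi:\Omega\to\R^N$, defined on an open neighborhood $\Omega\subset\X$ of $0$, for which there are matrices $\hat A,\hat B_i$ and $\eta>0$ such that
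$$
\Psi(x(t))=\exp\Big(t\hat A+t\sum_iu_i\hat B_i\Big)\Psi(x(0))
$$
for every constant input with $|u|<\eta$ and every solution $x:[0,t]\to\Omega$.
A \emph{topological bilinearization} is a continuous bilinear embedding with $N=n$, $\hat A=A$, and $\hat B_i=B_i$.
\end{definition}

%%%%%
\section{Criteria for Global Bilinearization}
\label{sec:3}
\subsection{Spectral Result}
We first prescribe the Jacobian of the drift and the smoothness, and leave the Lie algebra free.
\begin{theorem}
\label{thm:spectral}
Fix a Hurwitz matrix $A$ and $r\in\{2,3,\ldots,\infty\}$, and consider the condition
\begin{equation}
\label{eq:P}
A\text{ has no pair resonance, and }\ 2\nu<r+1 .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{eq:P} holds, then $\psi$ is a global bilinearization of every system with $\D F(0)=A$ that satisfies Assumption~\ref{asm} and {\rm(L)}.
\item[(b)] If the eigenvalues of $A$ are real and \eqref{eq:P} fails, then some single-input system with $F(x)=Ax$ and $\dim\fg=2$ satisfies Assumption~\ref{asm} and {\rm(L)} but has no topological bilinearization.
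\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}
Repeated eigenvalues and Jordan blocks are allowed in both parts.
Condition \eqref{eq:P} always holds when $\nu<3/2$, and \eqref{eq:cusp} shows that this constant is optimal.

\begin{remark}
Part (b) needs the restriction to real eigenvalues.
Take the spectrum $\{-2,-3\pm\im\}$ and $r\ge3$, with corresponding Koopman coordinates $(x,z,\bar z)$.
There is one pair resonance, and by the proof of Proposition~\ref{prop:poly} it permits only the nonlinear terms $x^2\partial_{\bar z}$ and $x^2\partial_z$.
If they occur, the complexification of $\fg$ contains an eigenvector $X=az\partial_x+bx^2\partial_{\bar z}$ of $[F,\cdot]$ with $b\ne0$, and (L) forces $a\ne0$.
Then $[X,\bar X]$ has zero Jacobian and the nonzero $\partial_z$-component $2a\bar bxz$, contrary to (L).
Thus (L) suffices for this spectrum.
\end{remark}

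\subsection{Algebraic Result}
We next prescribe the Lie algebra and ask no more of the spectrum than \cite{KMS} does.
\begin{theorem}
\label{thm:algebraic}
\mbox{}
\begin{itemize}
\item[(a)] Under Assumption~\ref{asm} and {\rm(L)}, suppose that $A$ has no resonance and $\nu<r$.
If $\fg$ is reductive, then $\psi$ is a global bilinearization.
\item[(b)] Let $A,B_1,\ldots,B_d\in\R^{n\times n}$ generate a nonreductive Lie algebra $\fm$, where $A$ is Hurwitz with simple eigenvalues.
Then some quadratic system on $\R^{2n+1}$ with $d$ inputs and Lie algebra isomorphic to $\fm$ satisfies Assumption~\ref{asm}, {\rm(L)}, and {\rm(S)} with $r=\infty$, but has no topological bilinearization.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:algebraic}.
\end{proof}
Hence, for any Lie algebra that occurs under the hypotheses of \cite[Theorem~5]{KMS}, that statement holds for all systems with this algebra, in all state dimensions, if and only if the algebra is reductive.

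\subsubsection*{Related Work}
The idea of comparing the spectra of $[F,\cdot]$ and $[A,\cdot]$ comes from the proof in \cite{KMS}.
That proof takes $L_F-(\lambda_j+\lambda_k-\lambda_\ell)I$ to be injective for $j\ne\ell$, which does not follow from (S).
The two conditions in \eqref{eq:P} address two sources of kernel: products of principal eigenfunctions, and eigenfunctions of finite smoothness.
Our examples do not concern the results of \cite{KMS} on continuity in a parameter.

Semisimple Lie algebras of vector fields with a common zero are formally linearizable \cite{hermann}.
They are locally linearizable in the analytic case but not always in the smooth case \cite{GS,CG}.
The analytic transitive case is treated in \cite{SE}.
The cohomological step in Theorem~\ref{thm:algebraic}(a) follows Hermann \cite{hermann}, and the relation between cocycles and nonlinear terms behind part (b) is classical \cite{FPS}.
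The use of a commuting dilation goes back to \cite{GS}.
What we add is the global, finitely smooth statement, in which a central contraction is extracted from the drift, and the converse for every admissible nonreductive algebra.

%%%%%
\section{Bilinear Representations of Higher Dimension}
\label{sec:4}
Koopman models usually have more observables than states.
One may therefore hope that (L) and (S) still give a bilinear representation of moderate dimension.
This section shows that they do not.
All its systems are polynomial, and we take $r=\infty$.

\subsection{Exact Embedding Result}
For $n\ge3$ and $k\ge2$, put $\Lambda=k^{n-1}$, $w_1=k\Lambda+1$, and $w_j=\Lambda+k^{j-2}$ for $2\le j\le n$.
On the closed unit ball, consider
\begin{equation}
\label{eq:chain}
\begin{aligned}
\dot x_1&=-w_1x_1,\qquad \dot x_2=-w_2x_2+ux_1,\\
\dot x_j&=-w_jx_j+ux_{j-1}^k,\quad 3\le j\le n .
\end{aligned}
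\end{equation}
\begin{theorem}
\label{thm:exact}
The system \eqref{eq:chain} satisfies Assumption~\ref{asm}, {\rm(L)}, and {\rm(S)}, with $\dim\fg=2$ and $\nu<k$.
Let $\tau=(k^{n-1}-1)/(k-1)$.
The system has a polynomial bilinear embedding of dimension at most $2\tau+1$, and every continuous bilinear embedding has dimension at least $\tau+1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}
For $k=2$, the lower bound is $2^{n-1}$, although the system is quadratic and $\nu<2$.
For $n=3$, it is $k+2$, so the least dimension, even when finite, has no bound in terms of $n$ and $\dim\fg$.

\subsection{Approximation Result}
Let $\ell\ge1$ and $a_j=1+(j-1)/(2\ell)$.
Consider the states $x_j=(q_j,p_j)\in\C^2$, $1\le j\le\ell$, driven by one real input:
\begin{equation}
\label{eq:osc}
\begin{aligned}
\dot q_j&=(-a_j+\im)q_j+up_j,\\
\dot p_j&=(-2a_j+\im)p_j-u|q_j|^2q_j .
\end{aligned}
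\end{equation}
The functions $H_j=2|p_j|^2+|q_j|^4$ satisfy $\dot H_j=-4a_jH_j$ for every input.
Thus $\X=\{\max_jH_j\le1\}\subset\R^{4\ell}$ is positively invariant, and all trajectories decay exponentially, however large the input is.
The output $h(x)=q_1\cdots q_\ell$ is a Koopman eigenfunction of the drift.

Let $N(U,\varepsilon)$ be the least $N$ for which there are a map $\Psi:\X\to\R^N$, real matrices $\hat A,\hat B$, and a row $\hat C\in\C^{1\times N}$ with the following property.
For all $x(0)\in\X$ and all piecewise constant inputs with $|u|\le U$, the solution of
$$
\dot z=(\hat A+u\hat B)z,\qquad z(0)=\Psi(x(0))
$$
satisfies $|h(x(t))-\hat Cz(t)|\le\varepsilon$ for all $t\ge0$.
No regularity is required of $\Psi$.
\begin{theorem}
\label{thm:approx}
The system \eqref{eq:osc} satisfies Assumption~\ref{asm}, {\rm(L)}, and {\rm(S)}, with $\dim\fg=\ell+1$ and $\nu<3$.
It has no bilinear embedding of any finite dimension, continuous or not.
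Moreover, there are $c,C,\varepsilon_0>0$, depending only on $\ell$, such that
$$
c\Big(U\log\frac1\varepsilon\Big)^{\ell}\le N(U,\varepsilon)\le C\Big(U\log\frac1\varepsilon\Big)^{\ell}
$$
for all $U\ge1$ and $0<\varepsilon\le\varepsilon_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}
\begin{remark}
The lower bound uses only the time $t=1$ and the linearity of the prediction in $\Psi(x(0))$.
It therefore also covers models whose matrices depend nonlinearly on the input or on its past.
Some restriction on the read-out is necessary: the variables $x(0)$, $\e^{-a_jt}$, and $s_j(t)$ of \eqref{eq:sol} obey a bilinear system and determine $x(t)$ nonlinearly.
\end{remark}

\subsubsection*{Related Work}
Bilinear embeddings are related to common Koopman invariant subspaces in \cite{GP}, and polynomial ones to locally finite derivations in \cite{belabbas}.
Katayama and Susuki \cite{KS} prove that $\dim\fg<\infty$ is necessary for a smooth embedding.
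They also give a sufficient condition based on a suitable element of a nilpotent ideal, which plays a role similar to that of our central contraction.
These conditions concern existence, whereas Theorems~\ref{thm:exact} and~\ref{thm:approx} bound the dimension from below under (L) and (S).
Degree growth for triangular derivations is well known \cite{freudenburg}.
The point of Theorem~\ref{thm:exact} is that it is compatible with these conditions and cannot be avoided by merely continuous observables.
The final counting step in the lower bound of Theorem~\ref{thm:approx} is standard in the theory of widths \cite{pinkus}.

%%%%%
\section{An Example}
\label{sec:5}
For $\nu\ge3/2$, consider on the closed unit disk
\begin{equation}
\label{eq:ex}
\dot x_1=-x_1+ux_2,\qquad \dot x_2=-\nu x_2+u|x_1|^{2\nu-1}.
\end{equation}
Here $[F,G]=(1-\nu)G$, and $A$ and $B$ are linearly independent, so (L) holds.
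In \eqref{eq:bil}, the input has no effect on trajectories starting on the line $z_2=0$.
In \eqref{eq:ex}, the origin is the only such initial state.
Hence there is no topological bilinearization.

For $\nu=3/2$, we recover \eqref{eq:cusp}, which satisfies (S).
The function $L_Gx_2=x_1^2$ is an eigenfunction of $L_F$ with eigenvalue $2\lambda_2-\lambda_1$, and it is the kernel element missed in \cite{KMS}.
The two fields are classical, as generators of the vector fields tangent to the cusp $3x_2^2=2x_1^3$ \cite{saito}.
They also contradict the local analytic statement as worded in \cite[Proposition~4]{KMS}.\footnote{That proposition is attributed to \cite[Theorem~7.8]{elliott}. We have not compared it with the book and make no claim about the formulation there.}

For $\nu=5/2,7/2,\ldots$, the system is again polynomial and nonresonant, and it attains the degree bound of Proposition~\ref{prop:poly}.
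For $\nu=7/4$, there is no pair resonance, and \eqref{eq:ex} is a $C^2$ counterexample satisfying (S).
By Theorem~\ref{thm:spectral}(a), there is no $C^3$ counterexample with the same $A$.

%%%%%
\section{Conclusion}
\label{sec:6}
We determined when the Lie algebra isomorphism of \cite{KMS} guarantees a global bilinearization at a stable equilibrium, both for a prescribed drift Jacobian with real spectrum and, under (S), for a prescribed Lie algebra.
Outside these ranges, exact bilinear embeddings can be exponentially large or absent, and approximate models with linear read-out can need dimension of order $(U\log(1/\varepsilon))^{n/4}$.
For nonreal spectra, \eqref{eq:P} is sufficient but not always necessary, and we leave the exact criterion open.

\appendices
\section{Collection of Proofs}

\subsection{Proof of Proposition~\ref{prop:poly}}
\label{app:poly}
We say that a vector field $Y$ has an \emph{expansion of order $k$} if $Y=Y_1+\cdots+Y_k+R_Y$, where $Y_j$ is a homogeneous polynomial field of degree $j$ and $R_Y(z)=o(|z|^k)$.
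\begin{lemma}
\label{lem:rigid}
Let $K$ be a real matrix whose eigenvalues $\kappa_1,\ldots,\kappa_n$ have real parts in $[-\beta,-\alpha]$.
Let $\Omega$ be an open neighborhood of $0$ with $\e^{tK}\Omega\subset\Omega$ for $t\ge0$.
Let $\mathcal V$ be a finite-dimensional space of $C^1$ fields on $\Omega$ that have expansions of order $k$.
Suppose that $\mathcal V$ is invariant under $\mathcal A=[Kz,\cdot]$, and that every eigenvalue $\mu$ of $\mathcal A|_{\mathcal V}$ satisfies ${\rm Re}\,\mu>\beta-k\alpha$.
Then $R_Y=0$ for all $Y\in\mathcal V$.
Moreover, $Y_j=0$ unless some such $\mu$ equals $m\cdot\kappa-\kappa_i$ with $|m|=j$.
\end{lemma}
\begin{proof}
For $t\ge0$, put $T_tY(z)=\e^{-tK}Y(\e^{tK}z)$.
Since $\partial_tT_tY=T_t\mathcal AY$, the field $T_t\e^{-t\mathcal A}Y$ is constant in $t$ for $Y\in\mathcal V$.
Hence $T_t=\e^{t\mathcal A}$ on $\mathcal V$.
The linear maps $Y\mapsto Y_j$ and $Y\mapsto R_Y$ commute with $T_t$.
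If one of them is nonzero, its complexified image, being a quotient of $\mathcal V\otimes\C$, contains a field $P\ne0$ with $T_tP=\e^{\mu t}P$ for an eigenvalue $\mu$ of $\mathcal A|_{\mathcal V}$.

If $P=o(|z|^k)$, then for each $z$ and each $\epsilon>0$,
$$
|T_tP(z)|=O\big(\e^{(\beta-k\alpha+\epsilon)t}\big)\quad(t\to\infty),
$$
which contradicts the bound on ${\rm Re}\,\mu$.
If $P$ is homogeneous of degree $j$, then $\mu$ is an eigenvalue of $\mathcal A$ on the homogeneous fields of that degree.
Triangularizing $K$ shows that these eigenvalues are the numbers $m\cdot\kappa-\kappa_i$ with $|m|=j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Since $\nu<(r+1)/2\le r$, Proposition~\ref{prop:KR} applies.
We transport $\fg$ by $\psi$ to $\Omega=\psi({\rm int}\,\X)$, where $F$ becomes $Az$.
This set is positively invariant because the flow maps are open.
As $\psi$ is $C^2$, the transported fields are $C^1$, and their brackets and Jacobians at $0$ are preserved.
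They also have expansions of every finite order $k\le r$.
Indeed, $\D\psi$ has a Taylor expansion of order $k-1$, while $X\in\fg$ has one of order $k$ and vanishes at $0$.
Thus $\D\psi\cdot X$ has an expansion of order $k$, and so does its composition with $\psi^{-1}$.

By (L), the Jacobian map identifies $[F,\cdot]$ on $\fg$ with $M\mapsto MA-AM$ on $\fm$.
Each eigenvalue therefore has the form $\mu=\lambda_a-\lambda_b$, and ${\rm Re}\,\mu\ge\alpha-\beta$.
Take $k=\lfloor2\nu\rfloor$.
Then $k\le r$, and $k>2\nu-1$ gives $\alpha-\beta>\beta-k\alpha$.
By Lemma~\ref{lem:rigid} with $K=A$ and $\mathcal V=\fg$, all fields of $\fg$ are polynomial.
A nonzero part of degree $j\ge2$ requires $\lambda_a-\lambda_b=m\cdot\lambda-\lambda_i$ with $|m|=j$, that is,
$$
\lambda_a+\lambda_i=(m+e_b)\cdot\lambda .
$$
This is a pair resonance of order $j+1$, so $j\le2\nu-1$.
\end{proof}

\subsection{Two Lemmas on Bilinear Embeddings}
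\begin{lemma}
\label{lem:domain}
Let $\Psi$ be a topological bilinearization and $E\subset\R^n$ a linear subspace.
Then $\Psi^{-1}(E)$ is not contained in any subset of $E$ that has empty interior in $E$.
\end{lemma}
\begin{proof}
The point $\Psi(0)$ is fixed by $\e^{tA}$, so it is $0$.
By invariance of domain, $\Psi$ is a homeomorphism onto an open neighborhood of $0$.
If $\Psi^{-1}(E)\subset E$, then $\Psi^{-1}$ maps a nonempty open subset of $E$ continuously and injectively into $E$.
Invariance of domain in $E$ shows that the image is open in $E$.
\end{proof}

\begin{lemma}
\label{lem:orbit}
Let $\Psi$ be a bilinear embedding of dimension $N$ of a $C^\infty$ system.
\begin{itemize}
\item[(i)] Let $X$ be a linear combination of $F,G_1,\ldots,G_d$ and their iterated brackets, and let $\hat Xz$ be the same expression in the fields $\hat Az,\hat B_1z,\ldots,\hat B_dz$.
Then $\Psi(x(s))=\e^{s\hat X}\Psi(x(0))$ along every integral curve of $X$ in $\Omega$.
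\item[(ii)] If $d=1$ and $[F,G]=-\delta G$ with $\delta\ne0$, then $\Psi(x(s))$ is a polynomial in $s$ of degree less than $N$ along every integral curve of $G$ in $\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\Omega\times\R^N$, consider the smooth fields
$$
\Big(F+\sum u_iG_i,\ \big(\hat A+\sum u_i\hat B_i\big)z\Big),\quad |u|<\eta .
$$
Their local flows preserve the graph of $\Psi$ in both time directions, so the graph is a union of orbits of this family.
By the orbit theorem \cite{sussmann}, the orbits are immersed submanifolds to which all fields of the generated Lie algebra are tangent.
The field $(X,\hat Xz)$ belongs to that algebra.
Each of its integral curves lies in one orbit locally in time, and hence throughout its interval of definition.
This proves (i).

Differentiating (i) at $s=0$ shows that $V={\rm span}\,\Psi(\Omega)$ is invariant under $\hat A$ and $\hat B$.
Applying (i) to $[F,G]+\delta G=0$ gives $\hat A\hat B-\hat B\hat A=\delta\hat B$ on $V$.
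Multiplying by $\hat B^{j-1}$ and taking traces, we obtain ${\rm tr}\,(\hat B|_V)^j=0$ for all $j\ge1$.
Thus $\hat B|_V$ is nilpotent, and (ii) follows from (i) with $X=G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}
\label{app:spectral}
\begin{proof}
(a) Condition \eqref{eq:P} excludes resonances.
Proposition~\ref{prop:poly} gives $L_{G_i}\psi=B_i\psi$ on ${\rm int}\,\X$, and by continuity on $\X$.

(b) In this part, we index only the distinct eigenvalues.
For each $\lambda_a$, choose an eigenvector $v_a$ and a nonzero linear form $\xi_a$ with $\xi_a\circ A=\lambda_a\xi_a$.
We construct indices $i,j,p$ with $p\notin\{i,j\}$ and a $C^r$ function $g$ such that
\begin{equation}
\label{eq:g}
g(\e^{tA}x)=\e^{(\lambda_i+\lambda_j-\lambda_p)t}g(x).
\end{equation}

Suppose first that $\lambda_i+\lambda_j=m\cdot\lambda$ with $|m|\ge3$.
We may assume $m_i=m_j=0$.
Indeed, if for instance $m_i>0$, then $\lambda_j=m'\cdot\lambda$ with $m'=m-e_i$ and $|m'|\ge2$.
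All eigenvalues are negative, so $m'_j=0$, and we use the relation $\lambda_j+\lambda_j=2m'\cdot\lambda$ instead.
Now choose $p$ with $m_p>0$, and let $g$ be the monomial $\xi^{m-e_p}$ in the forms $\xi_a$.

Suppose next that there is no pair resonance.
Then $2\nu\ge r+1$.
Equality would be the pair resonance $2\beta=(r+1)\alpha$, so $2\nu-1>r$.
Take $\lambda_i=\lambda_j=-\beta$, $\lambda_p=-\alpha$, and $g=|\xi_p|^{2\nu-1}$, which is $C^r$.

In both cases \eqref{eq:g} holds, $g(0)=0$, and $\D g(0)=0$.
The zero set of $g$ is a finite union of hyperplanes different from $E=\ker\xi_i$.
On a positively invariant ellipsoid for $A$, define
$$
F(x)=Ax,\qquad G(x)=\xi_i(x)v_p+g(x)v_j .
$$
Then $\e^{-tA}G(\e^{tA}x)=\e^{(\lambda_i-\lambda_p)t}G(x)$, so $[F,G]=(\lambda_i-\lambda_p)G$.
Since $n\ge2$, the invertible matrix $A$ and the rank-one matrix $B=v_p\xi_i$ are independent.
Hence (L) holds and $\dim\fg=2$.

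Let $\Psi$ be a topological bilinearization and $\Psi(x)\in E$.
The space $E=\ker B$ is $A$-invariant, so $\e^{t(A+uB)}\Psi(x)$ does not depend on $u$.
By injectivity, neither does the solution from $x$ for small $t$ and $u$, and so $G(x)=0$.
As $v_p$ and $v_j$ are independent, $\Psi^{-1}(E)\subset E\cap\{g=0\}$.
This contradicts Lemma~\ref{lem:domain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algebraic}}
\label{app:algebraic}
\begin{proof}[Proof of {\rm(a)}]
We work on $\Omega$ in the Koopman coordinates, as in Appendix~\ref{app:poly}.
Put $k=\lfloor\nu\rfloor+1\le r$, so that $0>\beta-k\alpha$.
Write $\fg=\fz\oplus\fs$, where $\fz$ is the center and $\fs=[\fg,\fg]$ is semisimple or zero.
Lemma~\ref{lem:rigid} with $K=A$ and $\mathcal V=\fz$, together with nonresonance, shows that all central fields are linear.

Now let $Kz$ be the central component of $F$.
Each generalized eigenspace of $K$ in $\C^n$ is invariant under $\fm$, and $A-K\in[\fm,\fm]$ has trace zero on it.
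Every eigenvalue of $K$ is thus an average of eigenvalues of $A$, with real part in $[-\beta,-\alpha]$.
Choose an open ellipsoid $\Omega_0\subset\Omega$, centered at $0$ and positively invariant for $K$.
Since $[Kz,\cdot]=0$ on $\fg$, Lemma~\ref{lem:rigid} shows that every $Y\in\fg$ is polynomial on $\Omega_0$.

Suppose that these polynomials are not all linear, and let $j\ge2$ be the least degree for which $c(Y):=Y_j$ is not identically zero on $\fg$.
The space $W$ of homogeneous fields of degree $j$ is a $\fg$-module under $Y\cdot w=[Y_1,w]$.
Minimality of $j$ gives
$$
c([X,Y])=X\cdot c(Y)-Y\cdot c(X).
$$
We have $c(F)=0$, and $F$ acts invertibly on $W$ by nonresonance.
For $Z\in\fz$, the identity $0=c([F,Z])=F\cdot c(Z)$ gives $c(Z)=0$.
By Whitehead's lemma and Weyl's theorem \cite[Ch.~III]{jacobson}, $W=W^{\fs}\oplus\fs W$, where $W^{\fs}$ is the subspace annihilated by $\fs$, and there is $w\in\fs W$ with $c(S)=S\cdot w$ for all $S\in\fs$.
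For $Z\in\fz$ and $S\in\fs$,
$$
0=c([Z,S])=Z\cdot(S\cdot w)=S\cdot(Z\cdot w).
$$
Hence $Z\cdot w\in W^{\fs}\cap\fs W=\{0\}$, and $c(Y)=Y\cdot w$ on all of $\fg$.
Taking $Y=F$ gives $w=0$, a contradiction.

Thus $\fg$ is linear on $\Omega_0$.
By the proof of Lemma~\ref{lem:rigid}, the operator $T_t$ associated with $A$ maps $\fg$ onto itself.
Every $Y\in\fg$ therefore equals $Y_1$ on $\Omega\cap\e^{-tA}\Omega_0$ for all $t\ge0$.
These sets cover $\Omega$, and continuity gives \eqref{eq:bil} on $\X$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
As $\fm$ is not reductive, the ideal $\fn=[\fm,{\rm rad}\,\fm]$ is nonzero.
It acts as zero on every finite-dimensional irreducible $\fm$-module \cite[Ch.~I, \S5.3]{bourbaki}, so it annihilates a nonzero vector in every nonzero finite-dimensional module.
Its common kernel $V_1\subset\R^n$ is therefore nonzero, and it is proper and $\fm$-invariant.
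Since $A$ has simple eigenvalues, $V_1$ has an $A$-invariant complement $V_2$.
Accordingly, write
$$
M=\begin{pmatrix}M_{11}&M_{12}\\0&M_{22}\end{pmatrix}\quad(M\in\fm),\qquad A_{12}=0 .
$$
Let $\Lambda=4\max_i|\lambda_i|$ and $\chi=\chi(M)=\Lambda\,{\rm tr}\,M/{\rm tr}\,A$.
Define a field $X_M$ on $\R\times\R^n\times V_1\times V_2$ by
$$
\begin{aligned}
\dot\xi&=-3\chi\xi,\qquad \dot x=(M-5\chi I)x,\\
\dot y_1&=(M_{11}-7\chi I)y_1+\xi M_{12}y_2,\\
\dot y_2&=(M_{22}-4\chi I)y_2 .
\end{aligned}
$$
Our system has drift $X_A$ and control fields $X_{B_i}$.

\emph{Condition {\rm(L)}.}
Where $\xi\ne0$, use the coordinates $(\xi,x,y)$ with $y=(y_1,\xi y_2)$.
Then $\dot y=(M-7\chi I)y$, so all the $X_M$ are linear in these coordinates.
As $\chi$ vanishes on commutators, $[X_M,X_{M'}]=-X_{[M,M']}$ there, and by continuity everywhere.
The generated algebra is thus $\{X_M:M\in\fm\}$.
The Jacobian $\D X_M(0)$ determines $\chi(M)$ and then $M$.
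Hence this algebra is isomorphic to $\fm$, and (L) holds.

\emph{Condition {\rm(S)}.}
The drift is linear.
Its eigenvalues are $-3\Lambda$ and those of $A_{22}-4\Lambda I$, $A-5\Lambda I$, and $A_{11}-7\Lambda I$.
They lie within $\Lambda/4$ of $-3\Lambda,-4\Lambda,-5\Lambda,-7\Lambda$, respectively.
They are therefore simple and stable with spread below $3$, and Assumption~\ref{asm} holds on an ellipsoid.
A resonance would have order two and would correspond to $7=3+4$, the only such relation among $3,4,5,7$.
It would give a common eigenvalue of $A_{11}$ and $A_{22}$, which is impossible.

\emph{The obstruction.}
For $M\in\fn$, we have $\chi(M)=0$ and $M_{11}=0$.
The common kernel $V_2'$ of the blocks $M_{22}$, $M\in\fn$, is nonzero because these blocks represent the action on $\R^n/V_1$.
The common kernel of the Jacobians $\D X_M(0)$, $M\in\fn$, is
$$
E=\R\times V_1\times V_1\times V_2' .
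$$
A common zero of the fields $X_M$, $M\in\fn$, lies in $E$ and also satisfies $\xi M_{12}y_2=0$.
If $\xi\ne0$, then $\fn$ annihilates $y_2\in V_2$, so $y_2\in V_1\cap V_2=\{0\}$.
The common zeros thus lie in $E\cap\{\xi y_2=0\}$, which has empty interior in $E$.
For a topological bilinearization $\Psi$, Lemma~\ref{lem:orbit}(i) holds with $\hat X_M=\D X_M(0)$.
By injectivity, every point of $\Psi^{-1}(E)$ is then such a common zero.
This contradicts Lemma~\ref{lem:domain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
\begin{proof}
Assumption~\ref{asm} is clear.
With $\delta=(k-1)\Lambda$, we have $w_1-w_2=\delta$ and $kw_{j-1}-w_j=\delta$ for $j\ge3$.
Hence $[F,G]=-\delta G$, and (L) holds because $A$ and $B$ are independent.
Also,
$$
\Lambda<w_2<\cdots<w_n<2\Lambda<w_1<kw_2 .
$$
Thus the eigenvalues are simple and $\nu<k$.
A resonance would express $w_1$ as a sum of at most $k-1$ of the other weights, with repetition allowed.
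Such a sum is at most $(k-1)(\Lambda+k^{n-2})<k\Lambda$, so (S) holds.

\emph{Upper bound.}
Let $\tau_j=(k^{j-1}-1)/(k-1)$, so that $\tau_2=1$, $\tau_{j+1}=k\tau_j+1$, and $\tau_n=\tau$.
Along the flow of $G$, the coordinate $x_j$ is a polynomial in time of degree at most $\tau_j$, so $L_G^{\tau_j+1}x_j=0$.
Consider the polynomials $L_G^ix_j$ with $2\le j\le n$ and $0\le i\le\tau_j$.
Their span is invariant under $L_G$, and under $L_F$ because $L_FL_G^ix_j=-(w_j+i\delta)L_G^ix_j$.
They include all the coordinates, since $x_1=L_Gx_2$, and so they form a bilinear embedding.
As $\tau_{j+1}+1\ge2(\tau_j+1)$, their number is at most $2\tau+1$.

\emph{Lower bound.}
Let $\Psi$ be a continuous bilinear embedding of dimension $N$.
We use Lemma~\ref{lem:orbit}(ii) and the fact that polynomials of degree less than $N$ on an interval are closed under pointwise limits.

For small $\epsilon>0$, the curve $\sigma\mapsto\epsilon e_{n-1}+\sigma e_n$ is an integral curve of $G$ with time rescaled by $\sigma=\epsilon^ks$.
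Letting $\epsilon\to0$ shows that $P(\sigma):=\Psi(\sigma e_n)$ is a polynomial for small $|\sigma|$.
It is nonconstant by injectivity.

The integral curve of $G$ from $\epsilon e_1$ has $x_1=\epsilon$ and, for $j\ge2$ and $s\ge0$,
$$
x_j(s)=c_j\big(\epsilon s^{\theta_j}\big)^{k^{j-2}},\quad \theta_j=\frac{\tau_j}{k^{j-2}}=\sum_{i=0}^{j-2}k^{-i},
$$
with constants $c_j>0$.
Set $s=T\sigma$ and $\epsilon=T^{-\theta_n}$, and let $T\to\infty$.
Since $\theta_j<\theta_n$ for $j<n$, these curves converge to $c_n\sigma^\tau e_n$, uniformly on a small interval $[0,\sigma_1]$.
In particular, they eventually lie in $\Omega$.
Therefore $P(c_n\sigma^\tau)$ has degree less than $N$.
Its degree is at least $\tau$, which gives $N\ge\tau+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}
\begin{proof}
Assumption~\ref{asm} follows from the decay of the $H_j$.
The eigenvalues $-a_j\pm\im$ and $-2a_j\pm\im$ are simple, with $\nu<3$.
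A resonance would have order two, but a sum of two eigenvalues has imaginary part $0$ or $\pm2$.
Thus (S) holds.
Write $G=\sum_jG^{(j)}$ according to the blocks.
These fields commute, and $[F,G^{(j)}]=-a_jG^{(j)}$.
Since the $a_j$ are distinct, $\fg$ is spanned by $F,G^{(1)},\ldots,G^{(\ell)}$.
Their Jacobians are independent, so (L) holds.

\emph{No exact embedding.}
An embedding would restrict to one of the first block, on which $[F,G]=-G$.
There, $G$ has the periodic integral curves
$$
(q_1,p_1)=(\rho\e^{\im\rho s},\,\im\rho^2\e^{\im\rho s}),\quad\rho>0,
$$
which lie in $\Omega$ for small $\rho$.
A periodic polynomial is constant, so Lemma~\ref{lem:orbit}(ii) contradicts injectivity.

\emph{The output.}
Let $Q(s,x_j)$ be the solution of $Q''=-|Q|^2Q$ with $(Q,Q')=x_j$ at $s=0$.
The variable $y=\e^{-tA}x$ satisfies $\dot y=u\sum_j\e^{-a_jt}G^{(j)}(y)$.
With $\kappa=\sum_j(-a_j+\im)$, we obtain
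\begin{equation}
\label{eq:sol}
\begin{aligned}
h(x(t))&=\e^{\kappa t}\prod_{j=1}^\ell Q\big(s_j(t),x_j(0)\big),\\
s_j(t)&=\int_0^t\e^{-a_jt'}u(t')\,dt' .
\end{aligned}
\end{equation}

\emph{Lower bound.}
The functions $\e^{-a_jt}$ are independent on $[0,1]$.
The linear map $u\mapsto s(1)$ from piecewise constant inputs to $\R^\ell$ is therefore onto.
Choosing a linear right inverse gives $\gamma>0$, depending only on $\ell$, such that every point of $[0,\gamma U]^\ell$ equals $s(1)$ for some input with $|u|\le U$.

The Jacobi function ${\rm cn}$ of modulus $1/\sqrt2$ satisfies ${\rm cn}''=-{\rm cn}^3$ and $2({\rm cn}')^2+{\rm cn}^4=1$.
By \cite[Eq.~22.11.2]{dlmf},
$$
{\rm cn}\,\theta=\sum_{k\in\mathbb Z,\ k\text{ odd}}b_k\e^{\im k\omega\theta},\quad b_k=\frac{\sqrt2\,\omega}{\cosh(k\pi/2)},
$$
where $\omega=0.847\ldots$.
In particular, $b_k\ge\e^{-k\pi/2}$ for odd $k\ge1$.
Fix such a $k$, and put
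$$
\Delta=\frac{4\pi}{k\omega},\qquad J=\Big\lfloor\frac{\gamma U}\Delta\Big\rfloor+1 .
$$
Let $\Gamma=\{0,\Delta,\ldots,(J-1)\Delta\}^\ell$.
For each $s\in\Gamma$, fix an admissible input with $s(1)=s$.
Give $\C^\Gamma$ the norm $\|f\|^2=J^{-\ell}\sum_s|f(s)|^2$.

Take a model of dimension $N$ and error $\varepsilon$.
Its prediction at $t=1$ from the initial state $x$ has the form $\sum_{i=1}^Nf_i(s)\Psi_i(x)$, where $f_i\in\C^\Gamma$ does not depend on $x$.
Let $W$ be the complex span of the $f_i$.
By \eqref{eq:sol} and $|\e^{-\kappa}|\le\e^{2\ell}$, for each $x\in\X$ the function $s\mapsto\prod_jQ(s_j,x_j)$ is within $\e^{2\ell}\varepsilon$ of $W$.

Choose $x_j=(\rho_j\,{\rm cn}\,\theta_j,\ \rho_j^2\,{\rm cn}'\theta_j)$ with $\rho_j\in[1/2,1]$.
Then $H_j=\rho_j^4\le1$ and $Q(s_j,x_j)=\rho_j\,{\rm cn}(\rho_js_j+\theta_j)$.
Multiply the product by $\prod_j\e^{-\im k\omega\theta_j}$ and average over a period in each $\theta_j$.
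The result is $\prod_j\rho_jb_k\e^{\im k\omega\rho_js_j}$.
Since the distance to $W$ is a seminorm, the functions $E_\zeta(s)=\e^{\im\zeta\cdot s}$ satisfy
\begin{equation}
\label{eq:dist}
{\rm dist}(E_\zeta,W)\le\varepsilon\big(2\e^{2+k\pi/2}\big)^\ell
\end{equation}
for all $\zeta\in[k\omega/2,k\omega]^\ell$.

Let $k$ be the largest odd integer for which the right-hand side is at most $1/2$.
For small $\varepsilon$, we have $k\ge c_1\log(1/\varepsilon)$ with $c_1>0$ depending only on $\ell$.
Let each coordinate of $\zeta$ range over
$$
\frac{k\omega}2+\frac{2\pi i}{J\Delta}=\frac{k\omega}{2}\Big(1+\frac iJ\Big),\quad i=0,\ldots,J-1 .
$$
The corresponding $E_\zeta$ form an orthonormal basis of $\C^\Gamma$.
The sum of their squared distances to $W$ equals $J^\ell-\dim W$, and by \eqref{eq:dist} it is at most $J^\ell/4$.
Hence
$$
N\ge\frac34J^\ell\ge\frac34\Big(\frac{\gamma\omega Uk}{4\pi}\Big)^\ell,
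$$
which proves the lower bound.

\emph{Upper bound.}
We have $|s_j(t)|\le U$ for all $t\ge0$, and $|Q|\le1$.
The field $G^{(j)}$ is polynomial in real coordinates and preserves the compact set $\{H_j\le1\}$.
Solutions of its complexification from this set are holomorphic and uniformly bounded on a fixed disk of complex times.
Cauchy's estimates give constants $C_0,R\ge1$ with $|\partial_s^kQ|\le C_0k!R^k$ for all $k$, all real $s$, and all initial states in this set.

Jackson's theorem \cite[Ch.~4, \S6]{cheney} states that a real function $f\in C^k[-1,1]$ can be uniformly approximated by a polynomial of degree at most $D$, where $D\ge k$, with error at most
$$
\frac{(\pi/2)^k\,\|f^{(k)}\|_\infty}{(D+1)D\cdots(D-k+2)} .
$$
Apply it to the real and imaginary parts of $Q$, rescaled from $[-U,U]$, with $D=\lceil\e\pi RUk\rceil\ge2k$.
The error is at most $2C_0(\pi RUk/D)^k\le2C_0\e^{-k}$.
Take $k$ to be a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up, and multiply the $\ell$ approximants.
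For each $x\in\X$, this gives a polynomial $P_x(\sigma)$, of degree at most $D=O(U\log(1/\varepsilon))$ in each variable, that is within $\varepsilon$ of $\prod_jQ(\sigma_j,x_j)$ on $[-U,U]^\ell$.

Let the state space of the model consist of the complex polynomials with these degree bounds, and put $\Psi(x)=P_x$.
This space has real dimension $2(D+1)^\ell$ and is preserved by the bilinear equation
$$
\dot z=\Big(\kappa-\sum_ja_j\sigma_j\partial_{\sigma_j}\Big)z+u\sum_j\partial_{\sigma_j}z .
$$
Direct differentiation shows that the solution is
$$
z(t)(\sigma)=\e^{\kappa t}P_{x(0)}\big((s_j(t)+\e^{-a_jt}\sigma_j)_{j=1}^\ell\big).
$$
Let $\hat C$ be evaluation at $\sigma=0$.
By \eqref{eq:sol} and $|\e^{\kappa t}|\le1$, the error is at most $\varepsilon$ for all $t\ge0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{book} A.~Mauroy, I.~Mezi\'c, and Y.~Susuki, Eds., \emph{The Koopman Operator in Systems and Control}. Springer, 2020.
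\bibitem{sternberg} S.~Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol.~79, pp.~809--824, 1957.
\bibitem{KR} M.~D. Kvalheim and S.~Revzen, ``Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits,'' \emph{Physica D}, vol.~425, 132959, 2021.
\bibitem{GP} D.~Goswami and D.~A. Paley, ``Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~6, pp.~2715--2728, 2022.
\bibitem{KMS} N.~Katayama, A.~Mauroy, and Y.~Susuki, ``Global linearization of parameterized nonlinear systems with stable equilibrium point using the Koopman operator,'' arXiv:2604.04711, 2026.
\bibitem{bourbaki} N.~Bourbaki, \emph{Lie Groups and Lie Algebras, Chapters 1--3}. Springer, 1989.
\bibitem{hermann} R.~Hermann, ``The formal linearization of a semisimple Lie algebra of vector fields about a singular point,'' \emph{Trans. Amer. Math. Soc.}, vol.~130, pp.~105--109, 1968.
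\bibitem{GS} V.~Guillemin and S.~Sternberg, ``Remarks on a paper of Hermann,'' \emph{Trans. Amer. Math. Soc.}, vol.~130, pp.~110--116, 1968.
\bibitem{CG} G.~Cairns and \'E.~Ghys, ``The local linearization problem for smooth $SL(n)$-actions,'' \emph{Enseign. Math.}, vol.~43, pp.~133--171, 1997.
\bibitem{SE} J.~L. Sedwick and D.~L. Elliott, ``Linearization of analytic vector fields in the transitive case,'' \emph{J. Differential Equations}, vol.~25, pp.~377--390, 1977.
\bibitem{FPS} M.~Flato, G.~Pinczon, and J.~Simon, ``Non linear representations of Lie groups,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~10, pp.~405--418, 1977.
\bibitem{belabbas} M.~A. Belabbas, ``Rigidity for Lie algebras of locally finite derivations,'' arXiv:2608.12567, 2026.
\bibitem{KS} N.~Katayama and Y.~Susuki, ``On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems,'' arXiv:2611.20438, 2026.
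\bibitem{freudenburg} G.~Freudenburg, \emph{Algebraic Theory of Locally Nilpotent Derivations}, 2nd ed. Springer, 2017.
\bibitem{pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{saito} K.~Saito, ``Theory of logarithmic differential forms and logarithmic vector fields,'' \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, vol.~27, pp.~265--291, 1980.
\bibitem{elliott} D.~L. Elliott, \emph{Bilinear Control Systems: Matrices in Action}. Springer, 2009.
\bibitem{sussmann} H.~J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol.~180, pp.~171--188, 1973.
\bibitem{jacobson} N.~Jacobson, \emph{Lie Algebras}. Interscience, 1962.
\bibitem{dlmf} F.~W.~J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{cheney} E.~W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
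\end{thebibliography}

\end{document}
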